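# An Elementary Proof of the Dual Reformulation for Distributionally Robust Optimal Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Leong, O'Reilly and Soh showed that the search for the best star body regularizer over a Wasserstein ball can be rewritten as a single minimization problem. Their proof invokes the duality theorem of Blanchet and Murthy. The shortest proof of that theorem known to us combines Legendre biconjugation with the measurable projection and selection theorems. We prove the reformulation from first principles in about a page, for the same distributions and lower semicontinuous costs. The proof writes down an optimal dual pair and verifies it by mixing two transport maps and maximizing over one coordinate at a time. Its only analytic tools are compactness of cubes and monotone convergence. We also show that at radius zero the reformulation can fail, and that the optimal values still agree whenever the dual problem is feasible.

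## 1 Introduction

A regularizer that is fitted to one data distribution may perform poorly on a nearby one. Distributionally robust optimization (DRO) guards against this by scoring a regularizer on the least favorable distribution in a neighborhood of the data. The resulting min-max problem is hard to work with directly, because its inner variable is a probability measure.

The main result of Leong, O'Reilly and Soh [7, Theorem 3.2] removes this inner variable. The substance of their proof lies in a duality theorem for general Polish spaces [1], whereas the regularization problem is posed in $\mathbb R^d$. This suggests the following question:

> *Can the reformulation be proved directly, without appealing to any theorem on duality or measurable selection?*

### 1.1 Uncertainty Modeling via Optimal Transport

Let $P$ be a distribution on $\mathbb R^d$, and let $C(x,y)\ge 0$ be the cost of moving unit mass from $x$ to $y$. Write

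$$
d_W(P,Q):=\inf_{\pi\in\Gamma(P,Q)}\int C\,\mathrm d\pi ,
$$

where $\Gamma(P,Q)$ is the set of couplings with first marginal $P$ and second marginal $Q$. Given a radius $\epsilon$, the worst-case score of the gauge $\|\cdot\|_K$ of a star body $K$ is

$$
V(K):=\sup_{Q:\ d_W(P,Q)\le\epsilon}\mathbb E_Q[\|y\|_K].
$$

The robust regularization problem of [7] is

$$
\min_{K\text{ star body}}\ V(K)\qquad\text{s.t.}\qquad \operatorname{vol}(K)=1. \tag{1}
$$

### 1.2 Our Contributions

In Section 3.1 we explain the obstacle created by discontinuous costs. In Section 3.2 we prove the reformulation for every $\epsilon>0$, including equality for each fixed $K$ and attainment in the dual variables. That section is self-contained given the definitions. Section 3.3 treats $\epsilon=0$, which the theorem of [1] does not cover. Section 4 records that the same proof applies to other losses.

The reformulation is due to [7], building on [1], and our contribution is the proof. The shortest earlier argument we know of for general lower semicontinuous costs is that of Zhang, Yang and Gao [10]. The two compare as follows.

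| Task | In [10] | Here |
|---|---|---|
| Find an optimal multiplier | Concavity in the radius, two Legendre transforms, and a semicontinuity argument for attainment | An explicit formula, checked by mixing two maps |
| Show that the dual function is measurable | Measurable projection theorem | It is an increasing limit of upper semicontinuous functions |
| Bound its integral | An interchangeability principle, derived from a measurable selection theorem | Least maximizers on an interval, and monotone convergence |

The theorem of [10] applies to more general spaces and to merely measurable data. Our savings come from using the Euclidean setting and the semicontinuity that [7] assumes.

### 1.3 Related Work

**Duality for transport-based DRO.** Blanchet and Murthy [1] apply Fenchel duality on compact spaces and reach Polish spaces by approximation. Gao and Kleywegt [4] treat powers of a metric and construct nearly worst-case distributions. The argument of [10] is the one adopted in the survey [6, Theorem 4.18]. Ichiba and Shi [5] obtain multipliers from a supporting hyperplane and then use analytic sets and measurable selection. For compact spaces, van Zyl [9] combines Fan's minimax theorem with a selection theorem. Lin [8, Theorem 10.19] treats continuous costs in the compact setting, where a first-index rule settles measurability.

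**Origins of the ingredients.** We follow [10] in first finding a multiplier and then maximizing pointwise. Mixtures of two transport maps appear in [4]. Our comparison of slopes is the classical one-dimensional step in the proof of the Hahn–Banach theorem. Lemma 3.2, which we prove in full, is a special case of the selection theorem of Dubins and Savage [2]. Breaking ties coordinate by coordinate goes back at least to Filippov [3].

## 2 Preliminaries

The gauge of a set $K\subset\mathbb R^d$ is $\|x\|_K:=\inf\{t\ge0:x\in tK\}$. The star bodies are the sets $\{f\le1\}$ with $f$ continuous, positively homogeneous, and positive away from the origin. The gauge of such a set is $f$. In particular, every such gauge lies between two positive multiples of $\|\cdot\|_2$, and $\|\cdot\|_{tK}=\|\cdot\|_K/t$ for $t>0$.

A real function $g$ is *upper semicontinuous* if each set $\{g\ge b\}$ is closed. Such a function is Borel. On a nonempty compact set, its maximizers form a nonempty compact set.

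We use the conventions of [1], on which the proof in [7] rests. The worst case is a supremum and may be infinite. The first argument of $C$ is the point drawn from $P$, which matters only for asymmetric costs. A function in $L^1(\mathrm dP)$ may equal $+\infty$ on a null set. An infeasible minimization problem has value $+\infty$.

## 3 Distributionally Robust Optimal Regularizers

We call a pair $(s,\lambda)$ *feasible for $K$* if

$$
s\ge0,\qquad \lambda\in L^1(\mathrm dP),\qquad sC(x,y)+\lambda(x)\ge\|y\|_K\quad\text{for all }x,y. \tag{2}
$$

Let $D(K)$ be the infimum of $s\epsilon+\int\lambda\,\mathrm dP$ over these pairs. The reformulation of (1) proposed in [7] is

$$
\min_{K,\,s,\,\lambda}\ s\epsilon+\int\lambda\,\mathrm dP\qquad\text{s.t.}\qquad (s,\lambda)\text{ is feasible for }K,\quad \operatorname{vol}(K)\le1, \tag{3}
$$

where $K$ again ranges over star bodies.

### 3.1 Motivation for the Construction

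For a given $s$, the smallest function satisfying the inequality in (2) is

$$
\lambda^s(x):=\sup_{y\in\mathbb R^d}\ \big(\|y\|_K-sC(x,y)\big). \tag{4}
$$

Think of $s$ as the price of transport. Then $\lambda^s(x)$ is the best net payoff available to an adversary who moves the mass at $x$. To compare its integral with $V(K)$, we must choose good destinations for all $x$ in a measurable way.

For a continuous cost, the destinations can be taken from a fixed countable dense set. This fails for lower semicontinuous costs. For example, take $d=1$, $K=[-1,1]$, $s=1$, and $P$ uniform on $[0,1]$. Let $C(x,y)=2|x-y|$, except that $C(x,x+1)=1/2$. The destination $x+1$ pays $x+1/2$, while every other destination pays at most $x$. A fixed countable set therefore misses the only useful destination for almost every $x$.

We use the order of the real line instead: on an interval, there is always a *least* maximizer.

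### 3.2 DRO Reformulation via an Explicit Dual Solution

**Theorem 3.1** (Theorem 3.2 in [7]). *Let $\epsilon>0$, and let $P$ be a distribution on $\mathbb R^d$ with finite first moment. Let $C:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ be lower semicontinuous and vanish exactly on the diagonal. Then (1) and (3) are equivalent in the following sense.*

*(a) For every star body $K$ we have $V(K)=D(K)$. When this value is finite, the infimum defining $D(K)$ is attained.*

*(b) Problems (1) and (3) have the same optimal value. When it is finite, $K$ solves (1) if and only if $(K,s,\lambda)$ solves (3) for some $(s,\lambda)$.*

The price is chosen as follows. A transport map that leaves part of the budget unspent falls short of $V(K)$ by some amount. We take $s$ to be the infimum of this shortfall per unit of unspent budget, and we take $\lambda=\lambda^s$. To verify this choice we need one lemma.

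**Lemma 3.2.** *Let $X$ be a subset of a Euclidean space, let $I=[-n,n]$, and let $g:X\times I^k\to\mathbb R$ be upper semicontinuous. Then $M(x):=\max_{y\in I^k}g(x,y)$ is upper semicontinuous, and there is a Borel map $T:X\to I^k$ with $g(x,T(x))=M(x)$ for all $x$.*

*Proof of Lemma 3.2.* If $x_j\to x$ and $M(x_j)\ge b$, then any limit point $y$ of a corresponding sequence of maximizers satisfies $g(x,y)\ge b$. Hence $M$ is upper semicontinuous.

For $k=1$, let $T(x)$ be the least maximizer. For every $t\in I$,

$$
\{x:T(x)\le t\}=\Big\{x:\ \max_{-n\le y\le t}g(x,y)=M(x)\Big\}.
$$

Both functions on the right are upper semicontinuous by the preceding argument, so $T$ is Borel.

For $k>1$, write $y=(z,u)\in I^{k-1}\times I$. The case $k=1$ shows that $h(x,z):=\max_u g(x,z,u)$ is upper semicontinuous, with a Borel maximizer $U(x,z)$. By induction, $h(x,\cdot)$ has a Borel maximizer $Z(x)$. Take $T(x)=(Z(x),U(x,Z(x)))$. $\square$

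*Proof of Theorem 3.1.* Fix $K$, and write $f=\|\cdot\|_K$ and $v=V(K)$. The moment assumption gives $f\in L^1(\mathrm dP)$.

**Step 1: Every feasible pair gives an upper bound.** Suppose $d_W(P,Q)\le\epsilon$. Integrating (2) against a coupling $\pi\in\Gamma(P,Q)$ of finite cost gives

$$
\mathbb E_Q[f]\le s\int C\,\mathrm d\pi+\int\lambda\,\mathrm dP .
$$

Taking the infimum over $\pi$ and the supremum over $Q$ yields $v\le D(K)$. For (a), it remains to assume $v<\infty$ and to find a feasible pair with objective at most $v$.

**Step 2: The choice of $s$.** Call a Borel map $T:\mathbb R^d\to\mathbb R^d$ *admissible* if both integrands in

$$
a(T):=\int f(T(x))\,\mathrm dP(x),\qquad c(T):=\int C(x,T(x))\,\mathrm dP(x)
$$

are integrable. Define

$$
s:=\inf\left\{\frac{v-a(S)}{\epsilon-c(S)}\ :\ S\text{ admissible},\ c(S)<\epsilon\right\}. \tag{5}
$$

The identity map is one such $S$, and each such $S$ has $a(S)\le v$ by the definition of $v$. Thus $0\le s<\infty$. We claim that

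$$
a(T)-s\,c(T)\le v-s\epsilon\qquad\text{for every admissible }T. \tag{6}
$$

If $c(T)<\epsilon$, this is immediate from (5). Otherwise, take any $S$ as in (5). Draw $x$ from $P$, and independently choose to apply $S$ or $T$, with probabilities proportional to $c(T)-\epsilon$ and $\epsilon-c(S)$ respectively. The resulting coupling has cost exactly $\epsilon$, so the mean of $f$ at the destination is at most $v$. That is,

$$
(c(T)-\epsilon)\,(a(S)-v)+(\epsilon-c(S))\,(a(T)-v)\le0 .
$$

Dividing by $\epsilon-c(S)$ and optimizing over $S$ gives $a(T)-v\le s\,(c(T)-\epsilon)$, which is (6).

**Step 3: The choice of $\lambda$.** The function $g(x,y):=f(y)-sC(x,y)$ is upper semicontinuous, and $g(x,x)=f(x)$. By Lemma 3.2,

$$
M_n(x):=\max_{y\in[-n,n]^d}g(x,y)
$$

is Borel and has a Borel maximizer $T_n(x)$. For $m\in\mathbb N$, set

$$
T_{n,m}(x):=\begin{cases}T_n(x)&\text{if }M_n(x)\ge f(x)\text{ and }C(x,T_n(x))\le m,\\ x&\text{otherwise.}\end{cases}
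$$

This map is admissible: its cost is at most $m$, and in the first case $f(x)\le f(T_n(x))\le\max_{[-n,n]^d}f$. Hence (6) gives

$$
\int g(x,T_{n,m}(x))\,\mathrm dP(x)\le v-s\epsilon .
$$

The integrand is at least $f$. As $m\to\infty$ it increases to $\max\{M_n,f\}$, which in turn increases to $\lambda^s$ as $n\to\infty$. So $\lambda^s$ is Borel, and monotone convergence gives

$$
s\epsilon+\int\lambda^s\,\mathrm dP\le v .
$$

Since $\lambda^s\ge f$, it follows that $\lambda^s\in L^1(\mathrm dP)$. By (4), the pair $(s,\lambda^s)$ is feasible. This proves (a).

**Step 4: The volume constraint.** By (a), minimizing over $(s,\lambda)$ turns (3) into the problem of minimizing $V(K)$ subject to $\operatorname{vol}(K)\le1$. Since $V(tK)=V(K)/t$, this has the same optimal value as (1).

A feasible pair has $\lambda\ge0$. It also has $s>0$, since $s=0$ would force $\lambda\equiv+\infty$. By attainment, every finite value $V(K)$ is therefore positive. A body of volume less than one and finite value is thus strictly improved by dilation, so the minimizing bodies coincide. This proves (b). $\square$

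*Remark.* Formula (5) gives the largest optimal multiplier for $K$. Indeed, if $(s',\lambda')$ is optimal, then (2) gives $a(S)-s'c(S)\le\int\lambda'\,\mathrm dP=v-s'\epsilon$ for every admissible $S$, and so $s'\le s$.

### 3.3 The Role of $\epsilon$

The introduction of [7] allows $\epsilon\ge0$, but the theorem of [1] used in its proof assumes a positive radius. At radius zero, some further hypothesis is necessary.

**Example: A bounded cost.** Let $\epsilon=0$ and $C(x,y)=\mathbf 1\{x\ne y\}$. This cost is lower semicontinuous and vanishes exactly on the diagonal. For every Borel set $B$ we have $|P(B)-Q(B)|\le d_W(P,Q)$, so $V(K)=\mathbb E_P[\|x\|_K]<\infty$. However, (2) requires $\lambda(x)\ge\|y\|_K-s$ for all $y$. Thus (3) is infeasible, while (1) has a finite value.

Infeasibility is the only way in which the values can differ.

**Proposition 3.3.** *Let $P$ and $C$ be as in Theorem 3.1, let $\epsilon=0$, and suppose that (3) is feasible. Then $V(K)=D(K)=\mathbb E_P[\|x\|_K]$ for every star body $K$. In particular, (1) and (3) have the same optimal value.*

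*Proof of Proposition 3.3.* Fix $K$ and write $f=\|\cdot\|_K$. Any two gauges are comparable, so rescaling a feasible point of (3) gives a pair $(\bar s,\bar\lambda)$ feasible for $K$. For $s\ge2\bar s$ we have $f\le\lambda^s\le\bar\lambda$, and $\lambda^s$ is Borel as in Step 3.

Fix $\delta>0$ and a point $x$ with $\bar\lambda(x)<\infty$. If $f(y)\ge2\bar\lambda(x)$, then

$$
sC(x,y)\ge2\big(f(y)-\bar\lambda(x)\big)\ge f(y).
$$

The set $\{y:f(x)+\delta\le f(y)\le2\bar\lambda(x)\}$ is compact and omits $x$. On it, $C(x,\cdot)$ is bounded away from zero, so $sC(x,y)\ge f(y)$ holds there too once $s$ is large. Every remaining $y$ has $f(y)<f(x)+\delta$. Hence $\lambda^s(x)\le f(x)+\delta$ for all large $s$.

Thus $\lambda^s\to f$ almost surely. Dominated convergence and Step 1, which remains valid at $\epsilon=0$, give

$$
D(K)\le\mathbb E_P[f]\le V(K)\le D(K).
$$

Dilation handles the volume constraint as before. $\square$

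The infimum need not be attained at radius zero. For the Euclidean unit ball and $C(x,y)=\|x-y\|_2^2$, one has $\lambda^s(x)=\|x\|_2+1/(4s)$ for every $s>0$.

## 4 Extensions

Steps 1–3 use only that $f$ is upper semicontinuous and $P$-integrable, provided that $Q$ is restricted to distributions under which $f$ is integrable. For any such $f:\mathbb R^d\to\mathbb R$ and any $\epsilon>0$, they prove

$$
\sup_{\substack{d_W(P,Q)\le\epsilon\\ f\in L^1(\mathrm dQ)}}\mathbb E_Q[f]
=\min_{s\ge0}\left\{s\epsilon+\int\sup_y\big(f(y)-sC(x,y)\big)\,\mathrm dP(x)\right\}.
$$

This is the duality formula of [1] on $\mathbb R^d$.

The critic-based problem of [7, Section 5.2.1] is a sum of two separate worst cases, with losses $\|\cdot\|_K$ and $-\|\cdot\|_K$. Applying the formula to each gives the reformulation stated there, for positive radii and distributions with finite first moments.

## 5 Conclusion

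We proved the reformulation of [7] by exhibiting an optimal dual pair. The multiplier is the infimum of slopes in (5), and the dual function is the supremum in (4). Two directions remain outside the scope of this argument:

- **Optimal bodies.** Theorem 3.1 identifies the minimizers of two problems without asserting that any exist. It would be useful to know whether (5) helps to establish existence for general costs.
- **Infinite-dimensional signals.** Steps 1 and 2 do not use the dimension, while Step 3 exhausts the space by compact cubes. An equally elementary treatment of function spaces would need a replacement for that step.
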